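# Minimizing Deep Submodular Functions with Piecewise-Linear Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep submodular functions (DSFs) are set functions computed by networks with nonnegative weights and concave activations. We study how to minimize a DSF minus a modular function to high accuracy. Specialized algorithms exist for one layer, but the known bounds for deeper networks are at least quadratic in the worst case. We introduce surrogates whose breakpoints are placed around an arbitrary dual solution, with an approximation factor that does not deteriorate with depth.

For every architecture, we show that $\tilde O(\Lambda)$ evaluations of the activations suffice, in logarithmically many rounds. Here $\Lambda$ counts the input–unit pairs joined by a path. We also show that $\Omega(\Lambda)$ evaluations are necessary whenever each unit depends on at least two inputs. For tree-shaped networks with $N$ wires, depth $D$ and freely shared inputs, we obtain running time $(ND^2)^{1+o(1)}$, up to logarithmic factors in the range and the accuracy. If units may be shared, two layers already require essentially quadratic time, and our algorithm matches this bound.

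## 1 Introduction

Submodular minimization is a basic inference tool in segmentation, clustering and data selection. Many of the functions used in these tasks are sums of concave functions of nonnegative linear forms, and there are dedicated algorithms for such sums [1, 2, 3]. A sum of this kind is a neural network with one hidden layer. Stacking such layers gives the *deep submodular functions (DSFs)* of Dolhansky and Bilmes [4]. A DSF can express, for example, that words saturate a topic and that topics saturate a subject area. Each additional layer strictly enlarges the class [5].

The network structure of a DSF has been exploited for learning [4] and for maximization [6]. To our knowledge, no comparable result is known for minimization beyond one layer. General submodular minimization can be applied, but its guarantees require about as many passes over the network as there are ground elements. One can also apply the one-layer graph constructions recursively. This copies a subnetwork once for each linear piece of the activation above it, so the graph grows exponentially with depth.

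We ask whether a DSF can be minimized at roughly the cost of evaluating it along a single chain of sets. We answer yes in two senses. For every architecture, this holds for the number of activation evaluations. For tree-shaped networks of subpolynomial depth, it also holds for the total running time. Table 1 lists the bounds.

| Setting | General-purpose bound [7] | This paper | Lower bound (§5) |
|---|---|---|---|
| Any architecture, activation evaluations | $\tilde O(n\Lambda)$ | $\tilde O(\Lambda)$ | $\Omega(\Lambda)$ |
| Tree-shaped, time | $\tilde O(nND+n^3)$ | $(ND^2)^{1+o(1)}$ | $\Omega(ND)$ |
| Two layers with shared units, time | $\tilde O(n^2N+n^3)$ | $N^{2+o(1)}$ | $\Omega(N^2)$ |

*Table 1: Bounds for $n$ elements, $N$ wires and depth $D$, omitting powers of the precision parameter $L$ of §2.1. The first lower bound holds for each architecture whose units depend on at least two inputs. The other two are worst-case bounds.*

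Two ideas handle the depth. First, a dual solution marks a few *anchors* in the domain of each activation. Interpolating at dyadic distances from the anchors gives a network that lies, up to a negligible error, at least halfway from the dual solution to the true function. This property passes through a layer with no loss in the factor one half. Second, in a tree-shaped network the back-propagated derivatives are the labels of a pairwise submodular energy. They can take exponentially many values, but relative to a dual solution only a few ranges of values need to be distinguished.

Our guarantees are additive and depend logarithmically on the accuracy. In particular, they give exact minimizers of integer-valued objectives. A multiplicative approximation of the network alone would not do this, because the modular term can cancel almost all of its value.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $x(S)=\sum_{i\in S}x(i)$. The indicator of a statement $E$ is $\mathbf 1[E]$. The coordinatewise minimum and maximum are $\wedge$ and $\vee$. An array $p$ is *Monge* if
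$$p(\alpha,\beta)+p(\alpha',\beta')\le p(\alpha,\beta')+p(\alpha',\beta)\qquad\text{for all }\alpha\le\alpha',\ \beta\le\beta'.$$

## 2 Preliminaries

### 2.1 Problem statement

**Deep submodular functions.** An *architecture* is a directed acyclic graph. Its sources are the inputs $1,\dots,n$. Its other nodes form the set $V$ of *units*, and its sinks are the *outputs*. There are $N$ wires and no isolated nodes, so $n,|V|\le N$. The depth $D$ is the largest number of units on a path.

A wire from $u$ to $v$ has a weight $W_{vu}>0$. A unit $v$ has a concave nondecreasing activation $\phi_v$ on $[0,\infty)$ with $\phi_v(0)=0$. For $S\subseteq[n]$, define
$$y_i(S)=\mathbf 1[i\in S],\qquad s_v(S)=\sum_u W_{vu}\,y_u(S),\qquad y_v(S)=\phi_v(s_v(S)).$$
Let $f(S)$ be the sum of $y_v(S)$ over the outputs. This function is monotone and submodular [4, 5]. Given $m\in\mathbb R^n$ and $\varepsilon\in(0,1)$, we put
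$$F(S)=f(S)-m(S),\qquad F^*=\min_S F(S),$$
and seek an *$\varepsilon$-minimizer*, that is, a set $S$ with $F(S)\le F^*+\varepsilon$.

Let $n_v$ be the number of inputs with a path to $v$, and let
$$\Lambda=\sum_{v\in V}n_v.$$
Along a maximal chain of sets, $s_v$ changes at most $n_v$ times. Hence $\Lambda$ activation evaluations suffice to evaluate $f$ on one chain.

A network is *tree-shaped* if every unit has at most one outgoing wire. Inputs may have any number of outgoing wires. Thus $f$ may be a sum of many trees that overlap arbitrarily, and an input may occur several times in one tree.

**Normalization.** We assume that the activations are 1-Lipschitz. Any other Lipschitz constant can be moved into the incoming weights. An activation such as $\sqrt s$ can first be replaced by its chord between $0$ and the least positive value of $s_v$, which does not change $f$.

The *gain* $\omega_v$ is the sum, over paths from $v$ to an output, of the product of the weights on the path. An output has gain 1. We are given a number $U\ge1$ that bounds

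- the norm $\|m\|_1$,
- all gains, and
- the values that $s_v([n])$ and $f([n])$ take when every activation is replaced by the identity.

In particular $s_v(S)\in[0,U]$. We put $L=\log_2(2NU/\varepsilon)$, and $\tilde O$ hides powers of $L$.

**Computational model.** The architecture, the weights and $m$ are given explicitly. An *activation evaluation* returns $\phi_v(s)$ for a chosen pair $(v,s)$. A *round* is a batch of evaluations chosen together. Running time counts evaluations and real arithmetic operations.

### 2.2 Submodular minimization and maximum flow

We use three published results.

**Fact A** (Edmonds [8], Schrijver [9]). Let $F$ be submodular with $F(\emptyset)=0$. For an ordering $\pi$ of $[n]$ with prefixes $S_k$, the *greedy vector* $g$ is defined by $g(\pi_k)=F(S_k)-F(S_{k-1})$. It satisfies $g(S)\le F(S)$ for all $S$. The minimum of $F$ equals the maximum of $\sum_i\min\{0,g(i)\}$ over convex combinations $g$ of greedy vectors. A minimizer, together with orderings and coefficients attaining this maximum, can be found with $\mathrm{poly}(n)$ evaluations of $F$ and arithmetic operations.

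**Fact B** (Aggarwal et al. [10]). The leftmost, or rightmost, minima of all rows of an $A\times B$ Monge array can be found with $O(A+B)$ entry evaluations and operations.

**Fact C** (Chen et al. [11]; deterministically, van den Brand et al. [12]). In a directed graph with $M$ arcs and integer capacities at most $C\ge2$, a maximum flow and a minimum cut can be found in time $M^{1+o(1)}\log^{O(1)}C$.

### 2.3 Related works

The cutting-plane method of Lee, Sidford and Wong [7] uses $\tilde O(n)$ greedy vectors and $\tilde O(n^3)$ further operations. This gives the second column of Table 1. Ene and Nguyen [13] obtain a strongly polynomial algorithm with $\tilde O(n^2)$ evaluations of $F$ and $\tilde O(n^3)$ further operations. Axelrod, Liu and Sidford [14] need only $\tilde O(nU^2/\varepsilon^2)$ evaluations of $F$, which is nearly linear at low accuracy.

Sums of simple submodular terms are studied in [1, 2, 15]. For one layer of cardinality-based terms on supports $e$, Veldt, Benson and Kleinberg [3] use $O(\sum|e|^2)$ arcs for an exact reduction to minimum cut. They use $O(\varepsilon^{-1}\sum|e|\log|e|)$ arcs for a multiplicative approximation.

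The closest work is that of Axiotis et al. [16]. Following [17], they approximate the residual of each term by a cut function, improve a dual solution by flow computations, and repeat. The outer loop of §4.3 follows their scheme. For terms on $k$ elements, both their approximation factor and their number of arcs per term are of order $k^2$. One tree of a DSF can have $k=n$.

Several of our ingredients are classical. Successive piecewise-linear approximation is standard in separable convex programming [18, 19], and geometric breakpoints appear in [20, 3]. Representing a concave potential by an auxiliary label is the idea of linear envelope models [21]. We encode ordered labels by chains of vertices as in [22, 23], where a pairwise term needs a number of arcs quadratic in the number of labels.

## 3 Anchored surrogates for general architectures

We begin with a form of dual solution that records one vector at each unit. A *certificate* is a family of vectors $x_v\in\mathbb R_{\ge0}^n$, $v\in V$, such that
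$$x_v(S)\le\phi_v(b_v(S))\quad\text{for all }S\subseteq[n],\qquad\text{where } b_v=\sum_uW_{vu}\,x_u. \tag{1}$$
For an input $i$, the vector $x_i$ is the $i$-th unit vector. Let $X$ be the sum of $x_v$ over the outputs, and put
$$LB(x)=\sum_i\min\{0,\,X(i)-m(i)\}.$$

**Lemma 1.** *Every certificate satisfies $b_v(S)\le s_v(S)$ and $LB(x)\le X(S)-m(S)\le F(S)$ for all $v$ and $S$. A minimizer of $F$ and a certificate with $LB(x)=F^*$ can be found in time $\mathrm{poly}(N)$.*

All proofs are in the Appendix. We will run the algorithm of Lemma 1 only on surrogate networks. Their activations are known explicitly, so this needs no evaluations of the true activations.

Fix a certificate $x$ and a number $\delta\in(0,1)$. At a unit $v$, sort the elements with $b_v(i)>0$ by decreasing ratio $x_v(i)/b_v(i)$. The *anchors* of $v$ are the partial sums $0=t_0<t_1<\cdots$ of $b_v$ in this order. By Lemma 1 there are at most $n_v+1$ anchors, and they lie in $[0,U]$.

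Let $G_v$ consist of $U$, the anchors, and all points $t_j\pm2^k\delta$, $k=0,1,\dots$, that lie in $[0,U]$. Let $\tilde\phi_v$ interpolate $\phi_v$ linearly on $G_v$ and be constant beyond $U$. Write $\tilde f$ and $\tilde F=\tilde f-m$ for the network with these activations.

**Theorem 2.** *For every architecture, every certificate $x$ and every $S\subseteq[n]$,*
$$\frac{X(S)+f(S)}2-\delta NU\ \le\ \tilde f(S)\ \le\ f(S).$$

Apply Lemma 1 to the surrogate network, obtaining a set $\tilde S$ and a certificate $x'$. Since $\tilde\phi_v\le\phi_v$, the family $x'$ is also a certificate for the true network. Theorem 2 then gives the computable bounds
$$LB(x')\ \le\ F^*\ \le\ F(\tilde S)\ \le\ 2LB(x')-LB(x)+2\delta NU. \tag{2}$$
Repeating this step yields our first main result.

**Corollary 3.** *For every architecture, a deterministic algorithm finds an $\varepsilon$-minimizer with $O(\Lambda L^2)$ activation evaluations, made in $O(L)$ rounds, and $\mathrm{poly}(N,L)$ arithmetic operations.*

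## 4 Implementation with maximum flows for tree-shaped networks

Corollary 3 saves evaluations, but it calls a general solver on each surrogate. For tree-shaped networks we now construct surrogates that are sparse graphs. In §4.1 we approximate the residual of a dual solution by a pairwise energy with few labels. In §4.2 we replace each pairwise term by few arcs. In §4.3 we assemble the algorithm.

### 4.1 From a deep network to a pairwise energy

We first simplify the network.

1. Replace $\phi_v(s)$ by $\omega_v\phi_v(s/\omega_v)$, give weight 1 to all wires between units, and give weight $\omega_vW_{vi}$ to the wire from input $i$ to $v$. This preserves $f$.
2. Replace each activation by its interpolant on a uniform grid of $[0,U]$ with $\lceil2NU/\varepsilon\rceil$ steps, evaluated only on demand. This lowers $f$ by between $0$ and $\varepsilon/2$, which we absorb by halving $\varepsilon$.
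3. Add an identity unit, the *root*, that sums the outputs.

Treat every wire leaving an input as a separate *leaf* $\ell$, with weight $w_\ell$, variable $z_\ell\in\{0,1\}$ and value $y_\ell(z)=w_\ell z_\ell$. We obtain a tree with at most $3N$ nodes, and $\sum_\ell w_\ell\le U$. The functions $s_v$, $y_v$ and $f$ are now defined for every $z$. A set $S$ corresponds to the vector $z^S$ that equals 1 exactly on the leaves of the inputs in $S$.

In this section a dual solution is an arbitrary real vector $\mu$ indexed by the leaves. Let $\mu^{(i)}$ be its sum over the leaves of input $i$. Define
$$\begin{aligned}
LB(\mu)&=\min_z\,[f(z)-\mu^\top z]+\sum_i\min\{0,\mu^{(i)}-m(i)\},\\
h(z)&=f(z)-\mu^\top z-\min_{z'}\,[f(z')-\mu^\top z'],\\
r_i(t)&=(\mu^{(i)}-m(i))\,t-\min\{0,\mu^{(i)}-m(i)\}\qquad(t\in\{0,1\}).
\end{aligned}$$
The *residuals* $h$ and $r_i$ are nonnegative, and
$$F(S)=LB(\mu)+h(z^S)+\sum_i r_i(\mathbf 1[i\in S]). \tag{3}$$

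A *pairwise energy* on the tree has a nonnegative Monge array $\bar p_u$ at every node $u$. A labeling selects a column $\beta_u$ of each array. A leaf has two columns, and its label is forced to be $\beta_\ell=2-z_\ell$. The row $\alpha_u$ is a prescribed nondecreasing function of the label of the parent of $u$. At the root it is a constant. The value of the energy is
$$\bar h(z)=\min_{(\beta_v)_{v\text{ a unit}}}\ \sum_u\bar p_u(\alpha_u,\beta_u).$$

**Theorem 4.** *Let $\delta\in(0,1)$ satisfy $\log(1/\delta)=O(L)$. For every $\mu$ there is a pairwise energy such that*
$$\bar h(z)\le h(z)\le 8\,\bar h(z)+24NU\delta\qquad\text{for all }z.$$
*Its arrays have $O(ND^2L)$ rows and columns in total. After $\tilde O(ND^2)$ preprocessing, any entry can be computed in time $O(L)$.*

A label represents a range of values for the derivative of the output with respect to $s_v$. As a function of the derivative at its top, the residual of a subtree is nonnegative and piecewise affine, and its breakpoints do not depend on $z$. One geometric grid around those breakpoints therefore serves all $z$ at once.

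### 4.2 From a pairwise energy to a sparse graph

An *elementary term* is a nonnegative multiple of one of
$$\mathbf 1[\alpha=\alpha_0],\quad \mathbf 1[\beta=\beta_0],\quad \mathbf 1[\alpha\ge\alpha_0,\ \beta\le\beta_0],\quad \mathbf 1[\alpha\le\alpha_0,\ \beta\ge\beta_0].$$
Each elementary term will become one arc.

**Lemma 5.** *Let $p$ be a nonnegative $A\times B$ Monge array, let $0<\eta<U$, and put $J=\lceil\log_2(U/\eta)\rceil+1$. There is a sum $g$ of $O((A+B)J)$ elementary terms such that, at every entry,*
$$g\le p\qquad\text{and}\qquad\min\{p,U\}\le4Jg+\eta.$$
*It can be found with $O((A+B)J\log(A+B))$ entry evaluations and operations.*

### 4.3 The minimization algorithm

Start from $\mu=0$ and repeat the following steps.

1. Build a graph for the residuals in (3), using Theorem 4 and Lemma 5.
2. Compute a maximum flow and a minimum cut.
3. If the flow value is small, return the set described by the cut. Otherwise, add to each $\mu_\ell$ the net flow that arrives through the arcs of leaf $\ell$.

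The parameters are specified in the Appendix. This gives our second main result.

**Theorem 6.** *For a tree-shaped network, an $\varepsilon$-minimizer can be found with $\tilde O(ND^2)$ operations and $O(L^2)$ maximum flow computations. Each graph has $O(ND^2L^2)$ arcs and $O(L)$-bit integer capacities. The total deterministic running time is*
$$(ND^2)^{1+o(1)}L^{O(1)}.$$

When $D$ and $L$ are $N^{o(1)}$, this is almost linear in the size of the network.

Any network can be made tree-shaped by copying each unit once for each of its paths to an output. The bound $U$ remains valid. At depth two the result has at most $N+N^2$ wires, which gives the following.

**Corollary 7.** *For every network of depth two, an $\varepsilon$-minimizer can be found in time $N^{2+o(1)}L^{O(1)}$.*

## 5 Lower bounds

The parameter $\Lambda$ is the right one for each architecture separately.

**Theorem 8.** *Fix any architecture, and put $U=N$ and $\varepsilon=(2N)^{-3D}/64$. There are weights and a vector $m$ with the following property. Any randomized algorithm that finds an $\varepsilon$-minimizer with probability at least $2/3$, for all admissible activations, makes at least $\frac23\Lambda-|V|$ activation evaluations in the worst case. If $n_v\ge2$ for all $v$, this is at least $\Lambda/6$.*

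Thus Corollary 3 is optimal up to its factor $L^2$. On these instances $L=O(D\log N)$.

Two architectures give the remaining entries of Table 1. A path of $D$ units above $n\ge D$ inputs is tree-shaped and has $\Lambda=\Omega(ND)$. A single unit that reads $n$ inputs and feeds $n$ outputs gives depth two and $\Lambda=\Omega(N^2)$.

The quadratic cost of sharing persists when the activations are given by formulas.

**Theorem 9.** *Assume the Strong Exponential Time Hypothesis, and let $c>0$. No algorithm finds $\varepsilon$-minimizers of depth-two networks in time $O(N^{2-c})$. This holds even if $U/\varepsilon=N^{O(1)}$ and the network uses only three activations, each given in closed form.*

## 6 Conclusions

Up to factors polynomial in $L$, we determined how many activation evaluations are needed to minimize a DSF on a given architecture. We also obtained essentially optimal running times for tree-shaped networks of subpolynomial depth and for networks of depth two.

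Two gaps remain. For very deep trees, our time bounds differ by a factor of about $D$. For networks of depth at least three with heavily shared units, we improve the number of evaluations but not the arithmetic cost. We do not know whether such networks can be minimized in the time of $\tilde O(n)$ forward passes.

## Appendix

### Proof of Lemma 1 (certificates)

We argue in topological order. If $x_u(S)\le y_u(S)$ for all predecessors $u$ of $v$, then $b_v(S)\le s_v(S)$. By (1) and monotonicity, $x_v(S)\le y_v(S)$. Hence $X(S)\le f(S)$, and the stated inequalities follow.

Now fix an ordering $\pi$ with prefixes $S_k$, and set $x_v(\pi_k)=y_v(S_k)-y_v(S_{k-1})\ge0$ at every unit. Then $b_v(S_k)=s_v(S_k)$. For any $S$ and any $\pi_k\in S$, concavity gives
$$x_v(\pi_k)=\phi_v(b_v(S_k))-\phi_v(b_v(S_{k-1}))\le\phi_v(b_v(S\cap S_k))-\phi_v(b_v(S\cap S_{k-1})).$$
Summing over the elements of $S$ proves (1). So each ordering yields a certificate for which $X-m$ is the greedy vector of $F$.

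The certificates form a convex set, because $b_v$ is affine in $x$ and $\phi_v$ is concave. Combine the certificates of the orderings in Fact A with the coefficients given there. The result satisfies $LB(x)=F^*$. ∎

### Proofs of Theorem 2 and Corollary 3 (halving the gap)

**Proof of Theorem 2.** Each $\tilde\phi_v$ is concave, nondecreasing and 1-Lipschitz. It vanishes at $0$ and is at most $\phi_v$. The upper bound follows by induction over the network. For the lower bound, fix a unit and omit its subscript.

*Step 1.* We claim that for every anchor $t$ and every $s\in[0,U]$,
$$\tilde\phi\Big(\frac{t+s}2\Big)\ge\frac{\phi(t)+\phi(s)}2-\delta. \tag{4}$$
If $|s-t|<\delta$, this follows from $\tilde\phi(t)=\phi(t)$ and the Lipschitz bounds.

Otherwise some $2^k\delta$ lies in $[|s-t|/2,\,|s-t|]$. So there is a grid point $t'$ between $(t+s)/2$ and $s$. Let $c$ be the affine function that agrees with $\phi$ at $t$ and $s$. Then $\tilde\phi(t)=c(t)$ and $\tilde\phi(t')=\phi(t')\ge c(t')$. By concavity, $\tilde\phi\ge c$ between $t$ and $t'$. Evaluating at $(t+s)/2$ proves (4).

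*Step 2.* Let $T_j$ consist of the first $j$ elements in the sorted order. Then $b(T_j)=t_j$, and $x(T_j)\le\phi(t_j)$ by (1). Elements with $b(i)=0$ have $x(i)=0$, again by (1). The sorted order solves the fractional knapsack problem with sizes $b$ and profits $x$. Hence for each $S$ there are convex coefficients $\lambda_j$ with
$$b(S)=\sum_j\lambda_jt_j,\qquad x(S)\le\sum_j\lambda_jx(T_j)\le\sum_j\lambda_j\phi(t_j).$$
Averaging (4) with these coefficients and using the concavity of $\tilde\phi$, we obtain
$$\tilde\phi\Big(\frac{b(S)+s}2\Big)\ge\frac{x(S)+\phi(s)}2-\delta\qquad\text{for all }s\in[0,U]. \tag{5}$$

*Step 3.* Put $e_i=0$ at the inputs and $e_v=\delta+\sum_uW_{vu}e_u$ at the units. We show in topological order that
$$\tilde y_v(S)\ge\tfrac12\big(x_v(S)+y_v(S)\big)-e_v.$$
At the inputs this is an equality. If it holds at the predecessors of $v$, then
$$\tilde s_v(S)\ge\tfrac12\big(b_v(S)+s_v(S)\big)-\sum_uW_{vu}e_u.$$
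Since $\tilde\phi_v$ is nondecreasing and 1-Lipschitz, (5) with $s=s_v(S)$ gives the claim at $v$. Finally, the sum of $e_v$ over the outputs is $\delta\sum_{v\in V}\omega_v\le\delta NU$. ∎

**Proof of Corollary 3.** By Theorem 2 and Lemma 1,
$$LB(x')=\tilde F(\tilde S)\ge\tfrac12\big(LB(x)+F(\tilde S)\big)-\delta NU,$$
which proves (2). Take $\delta=\varepsilon/(8NU)$, and write $\gamma=F^*-LB(x)$ and $\gamma'=F^*-LB(x')$. Then (2) implies
$$\gamma'\le\gamma/2+\varepsilon/8,\qquad F(\tilde S)-F^*\le\gamma+\varepsilon/4.$$

Start with $x_v=0$ at all units. Then $\gamma\le U$, since $F^*\le0$ and $LB(x)\ge-\|m\|_1$. After $\lceil\log_2(2U/\varepsilon)\rceil$ steps we have $\gamma\le3\varepsilon/4$, and the next step returns an $\varepsilon$-minimizer. Each step evaluates $\phi_v$ only on $G_v$, which has $O(n_vL)$ points. All of these points are known at the start of the step. ∎

### Proof of Theorem 4 (a pairwise energy with few labels)

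For a node $u$, let $k_u$ be the number of leaves in its subtree, and let $\mu_u(z)$ be the sum of $\mu_\ell z_\ell$ over those leaves. Note that $\sum_uk_u\le(D+2)N$.

*Step 1: value functions.* For $\sigma,\tau\in[0,1]$, a node $u$ and a unit $v$, define
$$Q_u(\sigma)=\min_z\,[\sigma y_u(z)-\mu_u(z)],\qquad R_v(\tau)=\sum_{u\text{ child of }v}Q_u(\tau)=\min_z\,[\tau s_v(z)-\mu_v(z)].$$
The last equality holds because the children have disjoint sets of leaves.

We claim that $Q_u$ has at most $k_u$ breakpoints. This is clear at a leaf. Suppose that it holds at the children of $v$. Then $R_v$ is the minimum of at most $k_v+1$ lines $\tau s^j-\mu^j$, each arising from some $z$. We show that
$$Q_v(\sigma)=\min_j\,[\sigma\phi_v(s^j)-\mu^j], \tag{6}$$
which implies the claim.

The inequality $\le$ is immediate. For the converse, fix $z$, and let $\kappa\in[0,1]$ be a supergradient of $\phi_v$ at $s=s_v(z)$. Choose the line $j$ that attains $R_v(\sigma\kappa)$. Then
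$$\sigma\phi_v(s^j)-\mu^j\le\sigma\phi_v(s)+\sigma\kappa(s^j-s)-\mu^j\le\sigma\phi_v(s)-\mu_v(z).$$
This proves (6). By sorting and taking lower envelopes, all $Q_u$ and $R_v$ can be computed from the leaves upward in time $\tilde O(ND)$.

*Step 2: an exact energy with continuous labels.* Define
$$h_u(\sigma;z)=\sigma y_u(z)-\mu_u(z)-Q_u(\sigma)\ge0,$$
so that $h(z)=h_{\rm root}(1;z)$. For a unit $v$, put
$$P_v(\sigma,\tau)=\max_{s\in[0,U]}[\sigma\phi_v(s)-\tau s],\qquad p_v(\sigma,\tau)=P_v(\sigma,\tau)+R_v(\tau)-Q_v(\sigma).$$
We have $\sigma\phi_v(s)\le P_v(\sigma,\tau)+\tau s$. Equality holds when $\tau=\sigma\kappa$ for a supergradient $\kappa$ at $s$. Therefore
$$h_v(\sigma;z)=\min_{\tau\in[0,1]}\Big[p_v(\sigma,\tau)+\sum_{u\text{ child of }v}h_u(\tau;z)\Big]. \tag{7}$$
For each $\tau$, some $z$ makes the sum over the children vanish. Since $h_v\ge0$, it follows that $p_v\ge0$.

The function $P_v$, and hence $p_v$, is Monge. To see this, let $\sigma\le\sigma'$ and $\tau\le\tau'$. Let $s$ attain $P_v(\sigma,\tau)$ and let $s'$ attain $P_v(\sigma',\tau')$.

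- If $s\ge s'$, use $s$ in $P_v(\sigma',\tau)$ and $s'$ in $P_v(\sigma,\tau')$. The sum increases by $(\sigma'-\sigma)(\phi_v(s)-\phi_v(s'))\ge0$.
- If $s<s'$, use $s$ in $P_v(\sigma,\tau')$ and $s'$ in $P_v(\sigma',\tau)$. The sum increases by $(\tau'-\tau)(s'-s)\ge0$.

At a leaf, $h_\ell$ is Monge in $(\sigma,2-z_\ell)$, because its only mixed term is $\sigma w_\ell z_\ell$.

*Step 3: grids.* Put $\lambda=1+1/D$. Let $\Theta_u$ consist of $0$, $1$ and the breakpoints of $Q_u$. Let $\Gamma_u$ consist of $\Theta_u$ and all points $\theta\pm\lambda^k\delta$ in $[0,1]$, for $\theta\in\Theta_u$ and $k=0,1,\dots$. Then $|\Gamma_u|=O(k_uDL)$. A *cell* is a closed interval between consecutive grid points. We claim that if $\sigma$ and $\sigma'$ lie in one cell of $\Gamma_u$, then
$$h_u(\sigma;z)\le\lambda\,h_u(\sigma';z)+U\delta\qquad\text{for all }z. \tag{8}$$

The function $h_u(\cdot\,;z)$ is $U$-Lipschitz, so (8) holds if the cell has length at most $\delta$. Otherwise, let $\theta<\theta'$ be the consecutive points of $\Theta_u$ around the cell. On $[\theta,\theta']$ the function is affine and nonnegative. It therefore equals $a(\sigma-\theta)+a'(\theta'-\sigma)$ for some $a,a'\ge0$. The cell is longer than $\delta$ and has no interior grid point, so it is at distance at least $\delta$ from both $\theta$ and $\theta'$. Consequently each of $\sigma-\theta$ and $\theta'-\sigma$ varies by a factor of at most $\lambda$ on the cell. This proves (8).

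*Step 4: the arrays.* The rows of $\bar p_u$ are the cells of $\Gamma_u$. At a unit $v$, the columns are the cells of the union of its children's grids. For a child $u$ of $v$, let $\alpha_u$ be the cell of $\Gamma_u$ that contains $\beta_v$. At the root, take the cell that contains $1$. Define
$$\bar p_v(\alpha,\beta)=\min_{\sigma\in\alpha,\ \tau\in\beta}p_v(\sigma,\tau),\qquad \bar p_\ell(\alpha,2-z_\ell)=\min_{\sigma\in\alpha}h_\ell(\sigma;z).$$
These arrays are nonnegative, and they have $O(ND^2L)$ rows and columns in total. They are also Monge: for $\alpha<\alpha'$ and $\beta<\beta'$, apply the Monge inequality of Step 2 to the minimizers for $(\alpha,\beta')$ and $(\alpha',\beta)$.

To prove $\bar h\le h$, expand (7) from the root. Then label each unit with a cell that contains its optimal $\tau$.

For the other direction, let $\bar h_u(\alpha;z)$ be the minimum energy of the subtree of $u$ when $\alpha_u=\alpha$. Let $d_u$ be the height of this subtree and $N_u$ its number of nodes. We show by induction that
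$$h_u(\sigma;z)\le\lambda^{d_u+1}\big(\bar h_u(\alpha;z)+N_uU\delta\big)\qquad\text{for all }\sigma\in\alpha. \tag{9}$$
At a leaf, (9) follows from (8). At a unit $v$, take an optimal label $\beta$ and a point $(\sigma',\tau')$ attaining $\bar p_v(\alpha,\beta)$. For every child $u$ we have $\tau'\in\alpha_u$. So (7) and the induction hypothesis give
$$h_v(\sigma';z)\le\lambda^{d_v}\big(\bar h_v(\alpha;z)+(N_v-1)U\delta\big).$$
One application of (8) yields (9). At the root, $\lambda^{d_u+1}\le(1+1/D)^{D+2}\le8$ and $N_u\le3N$. This is the stated bound.

*Step 5: computing an entry.* A leaf entry is attained at an endpoint of its cell. At a unit, $R_v$ and $Q_v$ are affine on the relevant cells. By (6), on $\alpha\times\beta$ we have
$$p_v(\sigma,\tau)=P_v(\sigma,\tau)+\tau s'-\sigma\phi_v(s'')+\text{const},$$
where $s',s''\in[0,U]$ and the constant are known from Step 1. Since $P_v$ is positively homogeneous, this expression is affine along rays from the origin. Its minimum is thus attained on a side of the rectangle. It is convex on each side.

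Let $\kappa',\kappa''\in[0,1]$ be supergradients of $\phi_v$ at $s'$ and $s''$.

- For fixed $\sigma$, a minimizer is the point of $\beta$ nearest to $\sigma\kappa'$.
- For fixed $\tau$ and $\kappa''>0$, a minimizer is the point of $\alpha$ nearest to $\tau/\kappa''$.
- If $\kappa''=0$, the expression is nonincreasing in $\sigma$, and we take the right endpoint of $\alpha$.

Each of the four resulting values of $P_v$ is found by binary search on the slopes of $\phi_v$, in time $O(L)$. ∎

### Proof of Lemma 5 (sparse minorants of Monge arrays)

*Step 1: reduction to monotone arrays.* Subtract the row minima from $p$, and then subtract the column minima of the result. The subtracted part is a sum of $A+B$ elementary terms, which we put into $g$. The remainder $q$ is nonnegative and Monge, and it has a zero in every row and every column. By the Monge inequality, its zeros are closed under $\wedge$ and $\vee$.

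Suppose that $q(\alpha,c)=0$. Then
$$q(\alpha,\beta')\le q(\alpha,\beta)\quad(\beta\le\beta'\le c),\qquad\quad q(\alpha,\beta)\le q(\alpha',\beta)\quad(\beta\le c,\ \alpha\le\alpha'). \tag{10}$$
For the first inequality, take a zero in column $\beta'$. Its meet with $(\alpha,c)$ is a zero $(\alpha_0,\beta')$ with $\alpha_0\le\alpha$. Now apply the Monge inequality to rows $\alpha_0,\alpha$ and columns $\beta,\beta'$. For the second inequality, apply it to rows $\alpha,\alpha'$ and columns $\beta,c$.

By (10), the zeros of each row are consecutive. Write $q=H+H'$, where $H$ keeps the entries to the left of the zeros and $H'$ keeps those to the right. Fact B locates the row minima, the column minima and these zeros. Again by (10),
$$H(\alpha,\beta)=\min\{q(\alpha',\beta'):\alpha'\ge\alpha,\ \beta'\le\beta\}.$$
So $H$ is nondecreasing in $\alpha$ and nonincreasing in $\beta$. It is also Monge. Indeed, for $\alpha\le\alpha'$ and $\beta\le\beta'$, take minimizers for $(\alpha,\beta')$ and $(\alpha',\beta)$. Their meet is feasible for $(\alpha,\beta)$, and their join is feasible for $(\alpha',\beta')$.

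We treat $H$ below. The array $H'$ is treated in the same way after reversing both orders.

*Step 2: one level.* For $T>0$, let $c_T(\alpha)$ be the largest $\beta$ with $H(\alpha,\beta)\ge T$, or $0$ if there is none. It is nondecreasing in $\alpha$ and can be found by binary search.

Put $\beta_0=0$. For $k=1,2,\dots$, let $\alpha_k$ be the first row with $c_{2T}(\alpha_k)>\beta_{k-1}$, and put $\beta_k=c_T(\alpha_k)$. Stop when there is no such row. Both sequences are strictly increasing, so there are at most $A$ pairs. Define
$$g_T(\alpha,\beta)=T\sum_{k\ge1}\mathbf 1[\alpha\ge\alpha_k,\ \beta\le\beta_k].$$

If $H(\alpha,\beta)\ge2T$, then $g_T(\alpha,\beta)\ge T$. To see this, note that $\alpha\ge\alpha_1$, and take the last $k$ with $\alpha_k\le\alpha$. Then $\beta\le c_{2T}(\alpha)\le\beta_k$.

We also have $g_T\le H$. The indices counted at $(\alpha,\beta)$ form an interval. If it is nonempty, its first index $j$ satisfies $H(\alpha_j,\beta)\ge T$. If $k$ and $k+1$ are both counted, the Monge inequality gives
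$$H(\alpha_{k+1},\beta)-H(\alpha_k,\beta)\ \ge\ H(\alpha_{k+1},\beta_k+1)-H(\alpha_k,\beta_k+1)\ >\ 2T-T.$$
Summing these inequalities and using monotonicity in $\alpha$ proves $g_T\le H$.

*Step 3: all levels.* Let $g_H$ be the average of $g_T$ over $T=2^{j-1}\eta$, $j=0,\dots,J-1$. Then $g_H\le H$. At an entry with $H\ge\eta$, take the largest level with $2T\le H$. Either $H<4T$, or $T$ is the last level and $U\le2T$. In both cases
$$\min\{H,U\}\le4T\le4g_T\le4Jg_H.$$
Add $g_H$ and $g_{H'}$ to $g$. At each entry at most one of $H$ and $H'$ is nonzero, so the lemma follows. ∎

### Proof of Theorem 6 (the flow algorithm)

Put $\eta=\varepsilon/(200N)$ and $\delta=\eta/U$, and let $J=O(L)$ be as in Lemma 5. Given $\mu$, apply Theorem 4. Then apply Lemma 5 to each array $\bar p_u$, obtaining $g_u$.

*Step 1: the graph.* Vertices represent Boolean statements. The source is true and the sink is false. An arc is cut when its tail is true and its head is false.

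For a unit $v$ with $B$ labels, create vertices $[\beta_v\ge b]$ for $2\le b\le B$. For $b=1$ and $b=B+1$ this notation means the source and the sink. Add *order arcs* $[\beta_v\ge b+1]\to[\beta_v\ge b]$ of capacity $U$.

For an input $i$, create a vertex $[i\notin S]$. It serves as $[\beta_\ell\ge2]$ for all leaves $\ell$ of $i$. Each statement $[\alpha_u\ge a]$ is already a vertex, because $\alpha_u$ is constant or is a nondecreasing function of the parent's label.

Every elementary term is now one arc. For example, $c\,\mathbf 1[\alpha_u\ge a,\ \beta_u\le b]$ is the arc $[\alpha_u\ge a]\to[\beta_u\ge b+1]$ with capacity $c$. The term $c\,\mathbf 1[\beta_u=b]$ is the arc $[\beta_u\ge b]\to[\beta_u\ge b+1]$. Each $r_i$ vanishes at $0$ or at $1$, so it is one arc from the source or to the sink. The total number of arcs is $M=O(ND^2L^2)$.

*Step 2: a small cut gives a good set.* Consider a cut of capacity $c$, and let $S$ be the set of inputs on its sink side. We claim that
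$$\min\{F(S)-LB(\mu),U\}\le32J\min\{c,U\}+\varepsilon/4.$$
This is trivial if $c\ge U$. Otherwise no order arc is cut, so the cut describes a labeling. For this labeling, Theorem 4 and Lemma 5 give
$$\min\{h(z^S),U\}\le8\sum_u\min\{\bar p_u,U\}+24NU\delta\le32J\sum_ug_u+48N\eta.$$
Since $48N\eta\le\varepsilon/4$, the claim follows from (3).

Now cap all capacities at $U$ and round them down to multiples of $\xi=\varepsilon/(128JM)$. In units of $\xi$ they are $O(L)$-bit integers. A cut of former capacity $c$ retains capacity at least $\min\{c,U\}-M\xi$. Let $\nu$ be the maximum flow value in the rounded graph, and let $S$ come from a minimum cut. Then
$$\min\{F(S)-LB(\mu),U\}\le32J\nu+\varepsilon/2. \tag{11}$$

*Step 3: a flow improves the dual solution.* Let $\chi$ be a maximum flow. For an arc $a$ whose tail and head have truth values $t,t'\in\{0,1\}$, the quantity $\chi_a(t-t')$ is at most the contribution of $a$ to the cut.

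For a leaf $\ell$ of input $i$, let $\Delta_\ell$ be the net flow into $[i\notin S]$ along the arcs of $g_\ell$. Take any $z$, whose leaves need not agree with each other, and any labeling. In the arcs of $g_\ell$, give the input vertex the value $1-z_\ell$. Sum $\chi_a(t-t')$ over the order arcs and the arcs of all $g_u$. The vertices of units cancel by flow conservation. The sum is therefore $c_0+\Delta^\top z$, for a constant $c_0$ independent of $z$ and the labeling. It is at most $\sum_ug_u\le\sum_u\bar p_u$. Minimizing over labelings gives
$$h(z)\ge\bar h(z)\ge c_0+\Delta^\top z\qquad\text{for all }z.$$

The same argument for the arc of $r_i$, with conservation at $[i\notin S]$, gives
$$r_i(t)\ge c_i-\Delta^{(i)}t\qquad(t\in\{0,1\})$$
for a constant $c_i$. When $z=z^S$, the sum of $\chi_a(t-t')$ over all arcs is the flow value. Hence $c_0+\sum_ic_i=\nu$. Substituting the last two displays into the definition of $LB$, we obtain
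$$LB(\mu+\Delta)\ge LB(\mu)+\nu. \tag{12}$$

*Step 4: convergence.* Let $\gamma=F^*-LB(\mu)$, which is nonnegative by (3). At $\mu=0$ we have $\gamma\le U$.

If $64J\nu\le\varepsilon$, return $S$. Since $\varepsilon<U$, (11) gives $F(S)\le LB(\mu)+\varepsilon\le F^*+\varepsilon$.

Otherwise (11) gives $\gamma\le64J\nu$, and we replace $\mu$ by $\mu+\Delta$. By (12), this multiplies $\gamma$ by at most $1-1/(64J)$. In such an iteration, (12) also shows that $\gamma\ge\nu>\varepsilon/(64J)$. The number of iterations is therefore $O(J\log(JU/\varepsilon))=O(L^2)$. Each graph is built in time $\tilde O(ND^2)$, and Fact C gives the total running time. ∎

### Proofs of Theorems 8 and 9 (lower bounds)

**Proof of Theorem 8.** Give every wire into $v$ the weight $1/\mathrm{indeg}(v)$. In the *base instance*, every activation equals $s-s^2/8$ on $[0,2]$ and continues with slope $1/2$. Let $S_t=[t]$ and $m(t)=f(S_t)-f(S_{t-1})$. By Fact A, the base objective is nonnegative, and it vanishes on every $S_t$. All values $s_v(S)$ lie in $[0,1]$, and $U=N$ is valid.

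Put $\rho=(2N)^{-D}$. All weights are at least $1/N$ and all slopes are at least $1/2$. So if input $t$ has a path to $v$, then $s_v(S_t)-s_v(S_{t-1})\ge\rho$. For each of these $\Lambda$ pairs $(v,t)$, let $I_{v,t}$ be the open interval of length $\rho$ centered at $s_v(S_t)$. For fixed $v$, these intervals are disjoint and lie in $[0,2]$.

Define instance $(v,t)$ by replacing $\phi_v$ with its chord on $I_{v,t}$. The new activation is admissible. The change lowers $y_v(S_t)$ by $\rho^2/32$, so it lowers $F(S_t)$ by at least $\rho^3/32=2\varepsilon$. It leaves $s_v$ unchanged, and it changes $F(S)$ only if $s_v(S)\in I_{v,t}$. Every $\varepsilon$-minimizer of this instance therefore satisfies $s_v(S)\in I_{v,t}$.

Fix the random bits of an algorithm that makes at most $q$ evaluations, and run it on the base instance. Its evaluations meet at most $q$ of the intervals. Its output $S$ satisfies $s_v(S)\in I_{v,t}$ for at most $|V|$ pairs. On every other instance $(v,t)$ the run is identical, and the output is wrong. For a uniformly random pair, the success probability is thus at most $(q+|V|)/\Lambda$. Hence $q\ge\frac23\Lambda-|V|$. If all $n_v\ge2$, then $|V|\le\Lambda/2$, which gives the last statement. ∎

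**Proof of Theorem 9.** We reduce from Orthogonal Vectors. Given $a_1,\dots,a_n,c_1,\dots,c_n\in\{0,1\}^d$ with $d\le\lceil\log^2n\rceil$, the task is to decide whether $a_t^\top c_r=0$ for some $t$ and $r$. Under the hypothesis, this cannot be done in time $n^{2-\Omega(1)}$ [24]. We may assume that no $c_r$ is zero and that no coordinate vanishes in all $c_r$. Put $a_0=0$, $M=d+2$ and $K=nd+1$.

The first layer has $d$ identity units. Input $t$ enters unit $j$ with weight $M+a_t(j)-a_{t-1}(j)>0$. For each $r$, an output unit reads with weight 1 the units $j$ that have $c_r(j)=1$. On $S_t=[t]$ it receives
$$t\|c_r\|_1M+a_t^\top c_r.$$
Its activation $\psi$ starts at $\psi(0)=0$ with slope 1. The slope drops by $1/K$ at each point $kM+1$, $k=0,\dots,K-1$. The values of $\psi$ are arithmetic sums, so $\psi$ has a closed form.

Let $A_k$ be the affine function with $A_k(j)=\psi(kM+j)$ for $j\in[1,M+1]$. For $1\le k\le K-1$ we have $\psi(kM)=A_k(0)-1/K$. So for $t\ge1$ these outputs sum on $S_t$ to
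$$g(t)-\frac1K\,\big|\{r:a_t^\top c_r=0\}\big|,\qquad\text{where }g(t)=\sum_rA_{t\|c_r\|_1}(a_t^\top c_r).$$
Since each $A_k$ is affine, all values $g(t)$ can be computed in time $O(nd^2)$, by first summing the vectors $c_r$ of each norm. Put $g(0)=0$ and $C=1+\sum_t|g(t)-g(t-1)|$.

For each $t<n$, add an output with activation $\min\{s,C\}$ that reads inputs $t$ and $t+1$ with weight $C$. Its value is $C\,\mathbf 1[t\in S]+C\,\mathbf 1[t\notin S,\ t+1\in S]$. Finally, set
$$m(t)=g(t)-g(t-1)+C\,\mathbf 1[t<n].$$

Then $F(S)>0$ unless $S$ is a prefix. Moreover $F(\emptyset)=0$, and $F(S_t)=-|\{r:a_t^\top c_r=0\}|/K$ for $t\ge1$. With $\varepsilon=1/(2K)$, an $\varepsilon$-minimizer therefore has negative value exactly when an orthogonal pair exists. The network has depth two, $N=O(nd)$ wires and $U/\varepsilon=n^{O(1)}$, which proves the theorem. ∎
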